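# Degenerate PARAFAC models with a rank ratio superpolynomial in the number of modes

Claude

*Autonomous unpublished manuscript*

## SUMMARY

An array is degenerate if it is a limit of CANDECOMP/PARAFAC models having fewer factors than any exact model. For every sufficiently large $N$, an explicit $N$-way array of zeros and ones is constructed which is a limit of real models with $r=(2N-2)^{N-2}$ factors, whereas every exact model, real or complex, needs at least $2^{\kappa\sqrt N}r$ factors. Here $\kappa>0$ is an absolute constant. The best previously published constructions of $N$-way arrays give a ratio approaching $N$. The rank and the border rank of the new arrays are both determined up to constant factors. The result is asymptotic in $N$ and gives no new bound for three-way arrays.

KEY WORDS: border rank; CANDECOMP; degeneracy; matrix completion; multiway arrays; tensor rank

## 1. INTRODUCTION

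An $R$-factor CANDECOMP/PARAFAC (CP) model [1,2] of an $N$-way array $\underline{\mathrm X}$ has the form

$$x_{i_1\ldots i_N}=\sum_{s=1}^{R}a^{(1)}_{i_1s}a^{(2)}_{i_2s}\cdots a^{(N)}_{i_Ns}\tag{1}$$

Paatero [3] constructed three-way arrays that are limits of models with two, three and four factors, although their exact models require three, five and six factors respectively. For such an array, least squares fitting with the smaller number of factors has no solution.

These examples raise the question of how large the ratio between the two numbers of factors can be. The present work shows that no polynomial in the number of modes bounds this ratio.

**Theorem.** *There is an absolute constant $C$ with the following property. Let $k\ge4$ be a perfect square, let $N\ge Ck^2$, and put $r=(2N-2)^{N-2}$. Then there is an explicit $N$-way array $\underline{\mathrm X}$ of zeros and ones such that, over both the real and the complex numbers,*

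$$\frac r3\le\operatorname{brank}(\underline{\mathrm X})\le r,\qquad \frac{2^k}{5}\,r\le\operatorname{rank}(\underline{\mathrm X})\le(2^k+3N)\,r\tag{2}$$

*Two modes of $\underline{\mathrm X}$ have dimension at most $\exp(O(N\log N))$. The others have dimension $2N-3$.*

Here brank denotes the border rank, defined in Section 1.2. For large $N$, the largest admissible $k$ is at least $\frac14\sqrt{N/C}$. Hence there is a constant $\kappa>0$ such that, for all sufficiently large $N$, this choice gives

$$\frac{\operatorname{rank}(\underline{\mathrm X})}{\operatorname{brank}(\underline{\mathrm X})}\ge\frac{\operatorname{rank}(\underline{\mathrm X})}{r}\ge2^{\kappa\sqrt N}\tag{3}$$

For these $N$ and $k$ one also has $3N\le2^k$, so both pairs of bounds in (2) match up to constant factors. Since $\log r=O(N\log N)$, the ratio (3) eventually exceeds every fixed polynomial in $N$ and $\log r$.

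### 1.1. Notation

Arrays are underlined, and matrices and vectors are bold. The set $\{1,\ldots,m\}$ is written $[m]$, and $\delta$ is the Kronecker delta. The elementwise product of matrices is denoted by $\circ$ and the Kronecker product by $\otimes$. The standard relations

$$\operatorname{rank}(\mathbf U\circ\mathbf V)\le\operatorname{rank}(\mathbf U)\operatorname{rank}(\mathbf V)=\operatorname{rank}(\mathbf U\otimes\mathbf V)\tag{4}$$

will be used. So will the fact that the rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks, which need not be square.

### 1.2. Terminology

The *rank* of an array is the least $R$ for which (1) holds. Its *border rank* is the least $R$ for which it is a limit of $R$-factor models. The array is *degenerate* if these two numbers differ. All upper bounds below are obtained with real loadings, and all lower bounds are proved for complex loadings. Thus every bound holds over both fields.

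### 1.3. Previous work by Paatero, Zuiddam and others

The largest ratio of rank to border rank in Paatero's examples is $5/3$. De Silva and Lim [4] showed that the difference between the two is unbounded. For three-way arrays, Allman *et al.* [5] obtained ratios approaching 2, and Landsberg and Michałek [6] ratios approaching $5/2$.

The closest earlier result is due to Zuiddam [7]. He posed the problem of finding the maximal ratio for $N$-way arrays. For each $N\ge3$ he gave explicit arrays with ratio at least $N-o(1)$ as the dimensions grow. This appears to be the best published bound. In the opposite direction, Ganesh *et al.* [8] bound the ratio by 2 for three-way arrays satisfying certain commutativity and regularity conditions.

Several known tools are used here. The three-way core of Section 2 and its approximation are those of Coppersmith and Winograd [9]. Approximating several independent blocks at nearly the cost of one goes back to Schönhage [10]; higher-order versions are given in Reference [11]. Conditions (7) and (8) are a variant of the skew set-pair conditions studied by Frankl [12]. The upper bound on the rank uses Bini's interpolation argument [13]. A different connection between matrix completion and rank was found by Derksen [14].

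The test matrix of Section 4 is an instance of Razborov's rank method [15], as developed by Robere *et al.* [16] and by Pitassi and Robere [17] using Sherstov's pattern matrices [18]. It is applied to Tseitin's parity contradictions, and the truncation used for them follows Grigoriev [19]. That section is not claimed as new, but a full proof is included. The new steps are the construction of the arrays and the use of such a test matrix to separate rank from border rank.

## 2. DEGENERATE ARRAYS AS LIMITS OF BLOCK TRIANGULAR MODELS

Fix an integer $L\ge1$. The *core* is the three-way array with indices in $\{0,1,\ldots,L\}$ and elements

$$p(a,b,c)=\begin{cases}1&\text{if exactly two of }a,b,c\text{ are non-zero and these two are equal}\\0&\text{otherwise}\end{cases}\tag{5}$$

For $L=1$ this is Paatero's degenerate $2\times2\times2$ core, with the two index values interchanged.

Let $\mathbf e_0,\ldots,\mathbf e_L$ be the unit vectors. For $\epsilon\ne0$, let $p_\epsilon(a,b,c)$ denote the elements of the $(L+2)$-factor model

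$$\frac1{\epsilon^2}\sum_{i=1}^L(\mathbf e_0+\epsilon\mathbf e_i)^{\otimes3}-\frac1{\epsilon^3}\Big(\mathbf e_0+\epsilon^2\sum_{i=1}^L\mathbf e_i\Big)^{\otimes3}+\Big(\frac1{\epsilon^3}-\frac L{\epsilon^2}\Big)\mathbf e_0^{\otimes3}\tag{6}$$

Expanding (6) gives three cases:

- If at most one index is non-zero, then $p_\epsilon(a,b,c)=0$.
- If exactly two are non-zero, then $p_\epsilon(a,b,c)=p(a,b,c)-\epsilon$.
- If all three are non-zero, then $p_\epsilon(a,b,c)=\epsilon\,\delta_{ab}\delta_{bc}-\epsilon^3$.

Thus $p_\epsilon$ is a polynomial in $\epsilon$ of degree at most 3, with constant term $p$.

### 2.1. The array of a scheme

Put $m=N-2$. The $N$-way array will have a first mode, a last mode, and $m$ *middle modes* numbered by $\nu\in[m]$.

A *scheme* with $M$ *stages* consists of subsets $S(g,\alpha)$ and $T(h,\beta)$ of $[m]$. The stages $g,h$ run through $0,\ldots,M-1$. The *row label* $\alpha$ and the *column label* $\beta$ run through two non-empty finite sets. For all labels it is required that

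$$S(g,\alpha)\cap T(h,\beta)\ne\emptyset\quad\text{if }g>h\tag{7}$$

$$S(g,\alpha)\cap T(h,\beta)=\emptyset\quad\text{if }g=h\tag{8}$$

Nothing is required for $g<h$.

A *word* is an element of $\{0,\ldots,L\}^m$. The array of the scheme is indexed as follows.

- The first mode is indexed by the triples $(g,\alpha,u)$, where $u$ is a word whose set of zero positions is exactly $S(g,\alpha)$.
- Middle mode $\nu$ is indexed by $j_\nu\in\{0,\ldots,L\}$.
- The last mode is indexed by the triples $(h,\beta,w)$, where $w$ is a word whose set of zero positions is exactly $T(h,\beta)$.

Its elements, all zero or one, are

$$x_{(g,\alpha,u),\,j_1,\ldots,j_m,\,(h,\beta,w)}=\delta_{gh}\prod_{\nu=1}^m p(u_\nu,j_\nu,w_\nu)\tag{9}$$

### 2.2. The approximating model

For $\epsilon\neq0$, define $\underline{\mathrm X}(\epsilon)$ on the same indices by the elements

$$\epsilon^{h-g}\prod_{\nu=1}^m p_\epsilon(u_\nu,j_\nu,w_\nu)\tag{10}$$

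Substitute (6) for each $p_\epsilon$ and multiply out. Each resulting term is a product of $N$ quantities, each depending on the index of one mode only. The powers $\epsilon^{-g}$ and $\epsilon^h$ are absorbed in the first and last modes. Hence (10) is a CP model with $(L+2)^m$ factors.

If $g>h$, then (7) supplies a position with $u_\nu=w_\nu=0$, so (10) is exactly zero. If $g\le h$, then (10) is a polynomial in $\epsilon$ of degree at most $M-1+3m$, and its constant term is (9). Consequently $\underline{\mathrm X}(\epsilon)\to\underline{\mathrm X}$ as $\epsilon\to0$. By Lagrange interpolation, $\underline{\mathrm X}$ is also a linear combination of the arrays $\underline{\mathrm X}(\epsilon)$ at $M+3m$ distinct non-zero real values of $\epsilon$. Therefore

$$\operatorname{brank}(\underline{\mathrm X})\le(L+2)^m,\qquad\operatorname{rank}(\underline{\mathrm X})\le(M+3m)(L+2)^m\tag{11}$$

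### 2.3. A lower bound for the border rank

Call a word *full* if it has no zeros. There are $L^m$ full words. For a full word $\omega$, let $\omega\backslash S$ be obtained by replacing its letters at the positions in $S$ by zeros.

Fix $g=h$ and labels $\alpha,\beta$. The sets $S=S(g,\alpha)$ and $T=T(g,\beta)$ are disjoint. Given two full words $\omega,\omega'$, take $u=\omega\backslash S$ and $w=\omega'\backslash T$. Take $j_\nu=\omega_\nu$ on $S$, $j_\nu=\omega'_\nu$ on $T$, and $j_\nu=0$ elsewhere. Then (9) equals $\delta_{\omega\omega'}$.

Now unfold $\underline{\mathrm X}$ into a matrix whose rows correspond to the first mode and the middle modes in $S$. By the previous paragraph, this matrix contains an identity matrix of order $L^m$. Every unfolding of a limit of $R$-factor models has rank at most $R$. Hence

$$\operatorname{brank}(\underline{\mathrm X})\ge L^m\tag{12}$$

## 3. CONNECTIONS WITH MATRIX COMPLETION

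Suppose that the array (9) has an exact complex model with $R$ factors, where $R$ is minimal. Then no column of a factor matrix is zero. Denote the *rows* of the factor matrices by $\mathbf a(g,\alpha,u)$, $\mathbf b_\nu(j)$ and $\mathbf c(h,\beta,w)$. These are vectors in $\mathbb C^R$, and their products and quotients will be taken elementwise.

Each element of

$$\mathbf d_\nu=\sum_{j=0}^Lt^j\,\mathbf b_\nu(j)\tag{13}$$

is a non-zero polynomial in $t$. Fix $t\neq0$ so that none of the vectors $\mathbf d_\nu$ has a zero element. For full words $\omega,\omega'$, and with $S=S(g,\alpha)$ and $T=T(h,\beta)$, put

$$\begin{aligned}\boldsymbol\xi(g,\alpha,\omega)&=\mathbf a(g,\alpha,\omega\backslash S)\prod_{\nu\in S}\frac{\mathbf b_\nu(\omega_\nu)}{\mathbf d_\nu}\\ \boldsymbol\zeta(h,\beta,\omega')&=\mathbf c(h,\beta,\omega'\backslash T)\prod_{\nu\in T}\mathbf b_\nu(\omega'_\nu)\prod_{\nu\notin T}\mathbf d_\nu\end{aligned}\tag{14}$$

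Let $\mathbf Q$ be the matrix with rows $(g,\alpha,\omega)$, columns $(h,\beta,\omega')$ and elements $\boldsymbol\xi^{\mathrm T}\boldsymbol\zeta$. Then $\operatorname{rank}(\mathbf Q)\le R$.

If $S$ and $T$ are disjoint, all denominators cancel in $\boldsymbol\xi^{\mathrm T}\boldsymbol\zeta$, and each mode occurs exactly once. The element of $\mathbf Q$ is then a linear combination of elements of $\underline{\mathrm X}$. By (9) and (13), it equals

$$\delta_{gh}\prod_{\nu\in S}p(0,\omega_\nu,\omega'_\nu)\prod_{\nu\in T}p(\omega_\nu,\omega'_\nu,0)\prod_{\nu\notin S\cup T}\ \sum_{j=0}^Lt^jp(\omega_\nu,j,\omega'_\nu)$$

Since $\omega_\nu$ and $\omega'_\nu$ are non-zero, only $j=0$ contributes to the last sum. Each position therefore contributes $\delta_{\omega_\nu\omega'_\nu}$, and

$$q_{(g,\alpha,\omega),(h,\beta,\omega')}=\delta_{gh}\,\delta_{\omega\omega'}\quad\text{whenever }S(g,\alpha)\cap T(h,\beta)=\emptyset\tag{15}$$

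The remaining elements of $\mathbf Q$ depend on the model and will be treated as unknown.

### 3.1. A lower bound for the rank

Let $\mathbf D_{gh}$ be the matrix whose $(\alpha,\beta)$ element is 1 if $S(g,\alpha)$ and $T(h,\beta)$ are disjoint, and 0 otherwise. A non-zero matrix $\mathbf G$ of the same size is called a *test matrix with error* $\eta$ if

$$\operatorname{rank}(\mathbf G-\mathbf G\circ\mathbf D_{gh})\le\eta\operatorname{rank}(\mathbf G)\quad\text{for all }g<h\tag{16}$$

The existence of such a matrix implies

$$\operatorname{rank}(\underline{\mathrm X})\ge\frac{M\,L^m}{1+\eta M^2/2}\tag{17}$$

To prove this, write $\gamma=\operatorname{rank}(\mathbf G)$. Form $\mathbf Q'$ by multiplying each element of $\mathbf Q$ by the element of $\mathbf G$ having the same labels $(\alpha,\beta)$. Repeating rows and columns of $\mathbf G$ does not change its rank, so (4) gives

$$\operatorname{rank}(\mathbf Q')\le R\gamma$$

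Partition $\mathbf Q'$ into blocks according to $(g,h)$. By (8) and (15), every diagonal block is the Kronecker product of $\mathbf G$ with an identity matrix of order $L^m$. It has rank $\gamma L^m$.

For $g<h$, the block of $\mathbf Q$ vanishes at all labels where $\mathbf D_{gh}$ equals 1. In this block, multiplying by $\mathbf G$ has the same effect as multiplying by $\mathbf G-\mathbf G\circ\mathbf D_{gh}$. By (4) and (16), the block of $\mathbf Q'$ has rank at most $R\eta\gamma$.

There are fewer than $M^2/2$ blocks with $g<h$. Replacing them all by zeros increases the rank by at most $R\eta\gamma M^2/2$ and leaves a block triangular matrix. Hence

$$M\gamma L^m\le R\gamma+R\eta\gamma M^2/2$$

which gives (17).

### 3.2. A first example

Take $M=m+1$, a single label of each kind, and

$$S(g)=\{1,\ldots,g\},\qquad T(h)=\{h+1,\ldots,m\}$$

These sets are disjoint exactly when $g\le h$, so $\mathbf G=(1)$ is a test matrix with error zero. Equations (11) and (17) give a ratio of at least $(N-1)(1+2/L)^{-m}$. This tends to $N-1$ as $L$ grows.

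No scheme in which the sets are disjoint for all $g\le h$ can have more stages. Indeed, fix the labels and choose $\nu_h\in S(h+1,\alpha)\cap T(h,\beta)$. These $M-1$ modes must be distinct, since $\nu_h=\nu_{h'}$ with $h<h'$ would lie in $S(h+1,\alpha)\cap T(h',\beta)$. A larger number of stages therefore requires unknown elements above the diagonal of $\mathbf Q$. The next section provides a test matrix that suppresses them.

## 4. ANALYSIS OF A PARITY SYSTEM

The following consequence of the Margulis–Gabber–Galil construction is used (see Reference [20], Sections 2 and 8). There is an absolute constant $\theta>0$ such that, for every perfect square $k\ge4$, there is an explicit graph $(V,E)$ with $k$ vertices and degrees at most 8 satisfying

$$|\partial U|\ge\theta\min(|U|,k-|U|)\quad\text{for all }U\subseteq V\tag{18}$$

Here $\partial U$ is the set of edges with exactly one end in $U$. Parallel edges are allowed. Loops play no role in (18) and are deleted.

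Fix an integer $n$, independent of $k$, with $n^{\theta/4}\ge16$. Let $\mathbf H$ be the $n\times n$ matrix with $+1$ on and above the diagonal and $-1$ below it. Subtracting consecutive rows shows that $\mathbf H$ is non-singular. Thus the $n\times2n$ matrix

$$\mathbf Z=(\mathbf H\mid-\mathbf H)$$

has elements $\pm1$, rank $n$, and zero row sums.

A pair $(\lambda,\mu)$ with $\lambda\in[n]^E$ and $\mu\in[2n]^E$ assigns the sign $z_e=\mathbf Z(\lambda_e,\mu_e)$ to each edge $e$. Put $\sigma_v=-1$ at one chosen vertex and $\sigma_v=1$ at all others, and define

$$\chi_v(\lambda,\mu)=\sigma_v\prod_{e\ni v}z_e\tag{19}$$

The pair is said to *violate* $v$ if $\chi_v=-1$. This depends only on the values of $\lambda$ and $\mu$ on the edges at $v$. Every edge has two ends, so $\prod_v\chi_v=-1$. Hence *every pair violates at least one vertex*.

All matrices in the rest of this section have rows $\lambda$ and columns $\mu$, unless otherwise stated. They have $f=n^{|E|}$ rows. For $I\subseteq V$, let $\mathbf D(I)$ have element 1 if the pair violates no vertex of $I$, and 0 otherwise. Write $\chi_U=\prod_{v\in U}\chi_v$, and define

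$$\mathbf F_U(\lambda,\mu)=\chi_U\prod_{e\in E}z_e,\qquad\mathbf F=\sum_{|U|<k/2}\mathbf F_U\tag{20}$$

As verified in the next subsection,

$$\operatorname{rank}(\mathbf F)=f\tag{21}$$

$$\operatorname{rank}\big(\mathbf F-\mathbf F\circ\mathbf D(I)\big)\le8^{-k}f\quad\text{if }|I|\le k/4\tag{22}$$

### 4.1. Ranks of the matrices

An edge with both ends in $U$ occurs twice in $\chi_U$ and cancels. Hence $\chi_U=\pm\prod_{e\in\partial U}z_e$, and

$$\mathbf F_U(\lambda,\mu)=\pm\prod_{e\notin\partial U}z_e$$

where the sign depends only on $U$. Up to sign, $\mathbf F_U$ is therefore a Kronecker product over the edges. Its factor is the all-ones matrix for $e\in\partial U$ and $\mathbf Z$ for the other edges. Thus

$$\operatorname{rank}(\mathbf F_U)=n^{-|\partial U|}f\tag{23}$$

Let $\boldsymbol\Pi$ be the centering matrix of order $2n$, so that multiplication by $\boldsymbol\Pi$ on the right subtracts row means. It leaves $\mathbf Z$ unchanged and annihilates the all-ones matrix. By (18), $\partial U$ is non-empty whenever $0<|U|<k/2$. Consequently

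$$\mathbf F\,\boldsymbol\Pi^{\otimes|E|}=\mathbf F_\emptyset=\mathbf Z^{\otimes|E|}$$

The right-hand side has rank $f$, which proves (21).

Now let $|I|\le k/4$. The elements of $\mathbf D(I)$ are

$$\prod_{v\in I}\frac{1+\chi_v}{2}=2^{-|I|}\sum_{W\subseteq I}\chi_W$$

Since $\chi_U\chi_W=\chi_{U\triangle W}$, where $\triangle$ is the symmetric difference,

$$\mathbf F\circ\mathbf D(I)=2^{-|I|}\sum_{W\subseteq I}\ \sum_{U:\,|U\triangle W|<k/2}\mathbf F_U\tag{24}$$

If $|U|<k/4$, then $\mathbf F_U$ has coefficient 1 in both (20) and (24). If $|U|>3k/4$, it has coefficient 0 in both. The difference $\mathbf F-\mathbf F\circ\mathbf D(I)$ is therefore a linear combination of at most $2^k$ matrices $\mathbf F_U$ with $k/4\le|U|\le3k/4$. By (18) and (23), each has rank at most $n^{-\theta k/4}f\le16^{-k}f$. This proves (22).

## 5. DEGENERACIES WITH MANY STAGES

A scheme with $M=2^k$ stages will now be built on $O(k^2)$ middle modes. Write a stage in binary as $g=g_1\ldots g_k$, with the most significant digit first. Let $g_{<i}$ denote the prefix $g_1\ldots g_{i-1}$.

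Assign to each binary string $s$ of length less than $k$ a *codeword* $y(s)\in[256]^V$, so that the codewords of different strings agree at no more than $k/4$ vertices. The usual greedy procedure achieves this. There are $2^k-1$ strings and $256^k$ candidates, and each chosen codeword excludes at most $2^k\,256^{3k/4}=128^k$ candidates. For definiteness, take the first available candidate at each step.

Introduce a middle mode for each quadruple

$$(i,v,a,\pi),\qquad i\in[k],\quad v\in V,\quad a\in[256]$$

where $\pi$ assigns a value in $[n]$ to each edge at $v$. There are at most $256n^8k^2$ such quadruples. With $C=256n^8+1$, the assumption $N\ge Ck^2$ ensures that their number is at most $m=N-2$. Any remaining middle modes belong to none of the sets defined below.

The row labels are the sequences $\alpha=(\lambda^1,\ldots,\lambda^k)$ with $\lambda^i\in[n]^E$. The column labels are the sequences $\beta=(\mu^1,\ldots,\mu^k)$ with $\mu^i\in[2n]^E$. Let $\lambda^i|_v$ be the restriction of $\lambda^i$ to the edges at $v$. The scheme is

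$$\begin{aligned}S(g,\alpha)&=\big\{(i,v,y_v(g_{<i}),\lambda^i|_v):\ g_i=1,\ v\in V\big\}\\ T(h,\beta)&=\big\{(i,v,y_v(h_{<i}),\pi):\ h_i=0,\ v\in V,\ (\pi,\mu^i)\text{ violates }v\big\}\end{aligned}\tag{25}$$

The array $\underline{\mathrm X}$ of the Theorem is the array (9) of this scheme, with $L=2m$.

### 5.1. Verification of the scheme

For stages $g,h$ and $i\in[k]$, put

$$I_i=\begin{cases}\{v\in V:\ y_v(g_{<i})=y_v(h_{<i})\}&\text{if }g_i=1\text{ and }h_i=0\\ \emptyset&\text{otherwise}\end{cases}$$

The sets (25) have a common element beginning with $(i,v)$ exactly when $v\in I_i$ and $(\lambda^i,\mu^i)$ violates $v$. Hence

$$\mathbf D_{gh}=\mathbf D(I_1)\otimes\cdots\otimes\mathbf D(I_k)\tag{26}$$

There are three cases.

- If $g>h$, let $i$ be the first position where they differ. Then $g_i=1$, $h_i=0$ and the prefixes coincide, so $I_i=V$. Since every pair violates some vertex, (7) holds.
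- If $g=h$, every $I_i$ is empty, and (8) holds.
- If $g<h$, any position with $g_i=1$ and $h_i=0$ comes after the first difference. At such a position the prefixes are different. Thus $|I_i|\le k/4$ for every $i$.

### 5.2. Rank of the array $\underline{\mathrm X}$

Take $\mathbf G=\mathbf F^{\otimes k}$. By (21), its rank is $f^k$. For $g<h$, write $\mathbf F^{(i)}=\mathbf F\circ\mathbf D(I_i)$. Equation (26) gives $\mathbf G\circ\mathbf D_{gh}=\mathbf F^{(1)}\otimes\cdots\otimes\mathbf F^{(k)}$, and telescoping gives

$$\mathbf G-\mathbf G\circ\mathbf D_{gh}=\sum_{i=1}^k\mathbf F^{(1)}\otimes\cdots\otimes\mathbf F^{(i-1)}\otimes\big(\mathbf F-\mathbf F^{(i)}\big)\otimes\mathbf F^{\otimes(k-i)}\tag{27}$$

In each term, the factor $\mathbf F-\mathbf F^{(i)}$ has rank at most $8^{-k}f$ by (22). Every other factor has $f$ rows and so has rank at most $f$. The rank of (27) is therefore at most $k8^{-k}f^k\le4^{-k}f^k$.

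Thus $\mathbf G$ is a test matrix with error $\eta=4^{-k}=M^{-2}$, and (17) yields

$$\operatorname{rank}(\underline{\mathrm X})\ge\tfrac23\,2^kL^m\tag{28}$$

With $L=2m$, one has $(L+2)^m=(2N-2)^{N-2}=r$ and

$$r/L^m=(1+1/m)^m<3$$

Hence (28) gives $\operatorname{rank}(\underline{\mathrm X})\ge\frac29\,2^kr\ge2^kr/5$. The other three inequalities in (2) follow from (11) and (12).

Finally, the middle modes have dimension $L+1=2N-3$. Since $|E|\le4k$, the first and last modes have dimension at most $2^k(2n)^{4k^2}L^m=\exp(O(N\log N))$. This completes the proof of the Theorem.

## 6. CONCLUSIONS

Every scheme satisfying (7) and (8) produces an array together with an explicit approximating model. In the scheme (25), the $2^k$ diagonal blocks are approximated together with at most three times the number of factors needed for one block. An exact model needs a constant fraction of that number for each of the $2^k$ blocks.

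For large $N$, the resulting ratio of rank to border rank is at least $2^{\kappa\sqrt N}$, compared with the earlier $N-o(1)$. For these arrays the least squares CP problem has infimum zero, but no solution, for every number of factors $R$ with $r\le R<2^{\kappa\sqrt N}r$.

The constants have not been optimized, and the improvement begins only at very large $N$. The construction does not decide whether the rank can exceed $(N\operatorname{brank}(\underline{\mathrm X}))^{1+c}$, for a fixed $c>0$ and arbitrarily large border rank.

## REFERENCES

1. Carroll JD, Chang JJ. Analysis of individual differences in multidimensional scaling via an N-way generalization of 'Eckart–Young' decomposition. *Psychometrika* 1970; **35**: 283–319.
2. Harshman RA. Foundations of the PARAFAC procedure: models and conditions for an 'explanatory' multimode factor analysis. *UCLA Working Papers Phonet.* 1970; **16**: 1–84.
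3. Paatero P. Construction and analysis of degenerate PARAFAC models. *J. Chemometrics* 2000; **14**: 285–299.
4. De Silva V, Lim L-H. Tensor rank and the ill-posedness of the best low-rank approximation problem. *SIAM J. Matrix Anal. Appl.* 2008; **30**: 1084–1127.
5. Allman ES, Jarvis PD, Rhodes JA, Sumner JG. Tensor rank, invariants, inequalities, and applications. *SIAM J. Matrix Anal. Appl.* 2013; **34**: 1014–1045.
6. Landsberg JM, Michałek M. Abelian tensors. *J. Math. Pures Appl.* 2017; **108**: 333–371.
7. Zuiddam J. A note on the gap between rank and border rank. *Linear Algebra Appl.* 2017; **525**: 33–44.
8. Ganesh S, Koiran P, Oliveira R. Polynomial bounds on degeneration order from commutativity properties of tensor slices. arXiv:2608.10179, 2026.
9. Coppersmith D, Winograd S. Matrix multiplication via arithmetic progressions. *J. Symbolic Comput.* 1990; **9**: 251–280.
10. Schönhage A. Partial and total matrix multiplication. *SIAM J. Comput.* 1981; **10**: 434–455.
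11. Christandl M, Gesmundo F, Michałek M, Zuiddam J. Border rank non-additivity for higher order tensors. arXiv:2007.05458, 2020.
12. Frankl P. An extremal problem for two families of sets. *Eur. J. Combin.* 1982; **3**: 125–127.
13. Bini D. Relations between exact and approximate bilinear algorithms. Applications. *Calcolo* 1980; **17**: 87–97.
14. Derksen H. Matrix completion and tensor rank. *Linear Multilinear Algebra* 2016; **64**: 680–685.
15. Razborov AA. Applications of matrix methods to the theory of lower bounds in computational complexity. *Combinatorica* 1990; **10**: 81–93.
16. Robere R, Pitassi T, Rossman B, Cook SA. Exponential lower bounds for monotone span programs. In *Proc. 57th IEEE Symp. on Foundations of Computer Science*, 2016; 406–415.
17. Pitassi T, Robere R. Strongly exponential lower bounds for monotone computation. In *Proc. 49th ACM Symp. on Theory of Computing*, 2017; 1246–1255.
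18. Sherstov AA. The pattern matrix method. *SIAM J. Comput.* 2011; **40**: 1969–2000.
19. Grigoriev D. Tseitin's tautologies and lower bounds for Nullstellensatz proofs. In *Proc. 39th IEEE Symp. on Foundations of Computer Science*, 1998; 648–652.
20. Hoory S, Linial N, Wigderson A. Expander graphs and their applications. *Bull. Am. Math. Soc.* 2006; **43**: 439–561.
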